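# COMPLETE LEARNING OF A CONTROLLED LINEAR PROCESS FROM A TYPICAL PRIOR

Claude

*Autonomous unpublished manuscript*

An agent who discounts the future controls a regression with normal errors and unknown intercept and slope. In regular problems, normal priors are known to lead to incomplete learning with probability one. We show that the typical prior density, in the sense of Baire category, does the opposite. At every discount factor, every optimal policy almost surely reveals both coefficients unless the action converges to a corner. One fixed perturbation, scaled down as far as one likes, has this effect on every compactly supported Lipschitz density.

## 1. INTRODUCTION

An agent who chooses his own regressors also chooses how much he will come to know. Kiefer and Nyarko (1989) study such an agent without restricting his prior to any parametric family. For simple regression they show that learning is complete if actions fail to converge, and that otherwise the limit belief is carried by a line. They also show that optimal actions converge when rewards are strictly concave, and they describe priors at which an impatient agent never moves. They conclude that little more can be expected at that level of generality.

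The priors in their example, however, are carried by a line from the outset. This suggests a question about the set of priors as a whole. Among prior densities, which are the exceptional ones: those that lead to complete learning, or those that do not?

Earlier work points to the first answer. Incomplete learning is found by Rothschild (1974), McLennan (1984), Easley and Kiefer (1988) and Aghion, Bolton, Harris and Jullien (1991). It is found for passive rules by Lai and Robbins (1982) and Harrison, Keskin and Zeevi (2012). The strongest results are those of Kaji, Kandori and Yamamoto (2026a, b). They prove that with normal errors and a nonsingular normal prior, every optimal policy fails to learn the slope with probability one, at almost every regular parameter value and for every discount factor below one. One might suppose that normality of the prior is only a convenience here. Priors with positive densities have the same null sets, so a given rule for turning data into actions fails almost surely under all of them or under none.

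Nevertheless the second answer is correct. For a dense $G_\delta$ set of prior densities, in a norm at least as strong as total variation, no optimal policy can come to rest at an interior action without revealing the parameters. The same set serves for all discount factors, and neither concavity of the reward nor smoothness of the value function is assumed. In particular, there are problems in which every nonsingular normal prior leads to complete learning with probability zero, while equivalent priors arbitrarily close to it lead to complete learning with probability one.

Category arguments were applied to Bayesian learning by Freedman (1965) and Feldman (1991). They obtain inconsistency for typical pairs of a prior and a true parameter, using the weak topology and an infinite-dimensional parameter. We apply category only to the prior density, and our conclusion holds at almost every parameter value.

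Section 2 describes the model. Section 3 deals with arbitrary policies and constructs priors under which a certain third moment of the posterior dies out slowly whenever learning is incomplete. Section 4 shows that an optimizing agent cannot settle at an interior action with incomplete learning unless this moment dies out quickly. Section 5 combines the two results, and Section 6 gives examples. The longer proofs are in the Appendix.

## 2. THE MODEL: REWARDS, PRIORS AND POLICIES

At dates $t=0,1,\dots$ the agent chooses $x_t$ in a compact interval $X=[x_-,x_+]$ and observes
$$y_t=\alpha+\beta x_t+\varepsilon_t .$$
The shocks are independent and standard normal, with density $\varphi$. The parameter $\theta=(\alpha,\beta)$ lies in a nonempty open set $\Theta\subset\mathbb R^2$, which may be the whole plane. Given a utility function $u(x,y)$, put
$$m(x,\theta)=\alpha+\beta x,\qquad U(x,m)=E\,u(x,m+\varepsilon_0),\qquad R(x,\theta)=U(x,m(x,\theta)).$$
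We assume throughout:

(U) $U$ is $C^3$ on $X\times\mathbb R$, and $U_x=U_m=0$ at no more than countably many points.

If one endpoint of $X$ is strictly best for all $\theta$, the agent chooses it forever and does not learn the slope. Corners must therefore be either allowed for or ruled out. When we wish to rule them out we use the following.

CONDITION (I). *For all $\theta\in\Theta$, $R_x(x_-,\theta)>0>R_x(x_+,\theta)$.*

Let $\mathcal D$ be the set of probability densities $f$ on $\Theta$ for which
$$\|f\|=\int\Big(1+\max_{x\in X}|R(x,\theta)|\Big)|f(\theta)|\,d\theta$$
is finite. This is a complete metric space. When $u$ is bounded, it is the space of all absolutely continuous priors with the topology of total variation.

A *policy* specifies $x_t$ as a Borel function of $(\omega_0,y_0,\dots,y_{t-1})$, where $\omega_0$ is an independent uniform variable used for randomization. These variables generate the $\sigma$-field $\mathcal F_t$. A prior and a policy determine a probability $P$. We write $P_t$, $E_t$ and $\operatorname{Cov}_t$ for conditioning on $\mathcal F_t$, and $\mu_t$ for the posterior. Given $\delta\in(0,1)$, a policy is *optimal* if it maximizes $E\sum_t\delta^tR(x_t,\theta)$. Optimal policies exist for every $f\in\mathcal D$, as the proof of Theorem 5.2 shows.

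By martingale convergence, $\mu_t$ almost surely converges weakly to $\mu_\infty=P(\theta\in\cdot\mid\mathcal F_\infty)$ (Kiefer and Nyarko 1989, Theorem 4.1). Learning is *complete* if $\mu_\infty$ is the point mass at $\theta$.

## 3. THE POSTERIOR PROCESS UNDER AN ARBITRARY POLICY

For $t\ge1$ let $c_t$, $\bar y_t$ and $\bar\varepsilon_t$ be the averages of the first $t$ actions, outcomes and shocks. Put
$$v_t=x_t-c_t,\qquad J_t=\sum_{s<t}(x_s-c_t)^2,\qquad B_t=\sum_{s<t}(x_s-c_t)y_s .$$
With $Z_t$ a normalizing constant, the density of $\mu_t$ is
$$Z_t^{-1}f(\theta)\,\sqrt t\,\varphi\big(\sqrt t\,(\alpha+\beta c_t-\bar y_t)\big)\,e^{B_t\beta-J_t\beta^2/2}.\tag{3.1}$$

We have $J_{t+1}-J_t=tv_t^2/(t+1)$ and $c_{t+1}-c_t=v_t/(t+1)$. Hence, on the event $\mathcal J=\{J_\infty<\infty\}$, the series $\sum v_t^2$ converges and $x_t$ and $c_t$ have a common limit $\bar x$. Almost surely on $\mathcal J$, the average $\bar y_t$ tends to $\bar m=m(\bar x,\theta)$, so $\mu_\infty$ is carried by the line $\{\theta':m(\bar x,\theta')=\bar m\}$. We say that the agent is *trapped* on the event
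$$\mathcal T=\mathcal J\cap\{x_-<\bar x<x_+\}.$$

LEMMA 3.1. *For any prior density and any policy:*

(a) *Almost surely off $\mathcal J$, learning is complete.*

(b) *Almost surely on $\mathcal J$, the law of $\beta$ under $\mu_\infty$ has no atoms, $B_t$ has a finite limit, and $Z_t$ has a finite positive limit.*

(c) *Fix $\beta'\in\mathbb R$. Suppose that a Borel property of sequences holds almost surely for $(a+\bar\varepsilon_t)_{t\ge1}$, for Lebesgue-almost every $a$. Then it holds for $(\bar y_t-\beta'c_t)_{t\ge1}$ almost surely on $\mathcal J$.*

For normal priors, the dichotomy in (a) and (b) is Lemma 3 of Kaji, Kandori and Yamamoto (2026a). The use of a normal reference measure in such arguments goes back to Sternby (1977) and Rootzén and Sternby (1984). Part (c) says that an agent who never learns the slope sees data that look typical under any given slope.

The quantity that will decide matters is
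$$k_t=\operatorname{Cov}_t(\beta,n_t^2),\qquad\text{where } n_t=m(c_t,\theta)-E_tm(c_t,\theta).$$
It measures whether large forecast errors are more likely under high slopes or under low ones. When $k_t\ne0$, the size of a surprise is evidence about the slope, even at the average action. Under a normal prior $k_t$ is identically zero. Define
$$\Lambda=\sum_{t\ge3}\frac{1\{\,t|k_t|\ge(\log t)^{-2/3}\}}{t(\log t)^{11/12}} .\tag{3.2}$$

We now construct priors that make $\Lambda$ infinite. For $i\ge1$ put $N_i=2^{100i}$ and
$$T_i(a)=1+N_i^{-3/5}\sum_{j=N_i+1}^{2N_i}\cos\big(N_i^{10j}a\big).$$
Let $(\beta_i)$ be any sequence of slopes. Let $\psi_i$ be a probability density on $\mathbb R$ that vanishes at distances greater than $N_i^{-30N_i}$ from $\beta_i$. Set
$$w(\alpha,\beta)=\sum_{i\ge1}2^{-i}\,T_i(\alpha)^2\,\psi_i(\beta).\tag{3.3}$$
Each $T_i$ has period $2\pi$ and mean square at most 2, so $w$ is locally integrable. The $i$th term can be read as the hypothesis that the slope is almost exactly $\beta_i$ and that the density of the intercept has small ripples on $N_i$ different scales.

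THEOREM 3.2. *Let the prior density be $f=p+qw$, where $p,q\ge0$ are Lipschitz functions on $\mathbb R^2$ with compact support. Let $\beta'$ occur infinitely often in $(\beta_i)$. Under any policy, $\Lambda=\infty$ almost surely on the event*
$$\mathcal J\cap\{E_\infty\beta\ne\beta'\}\cap\{q(\bar m-\beta'\bar x,\beta')>0\}.$$

The ripples have amplitudes with a small sum of squares and a large sum. This is a classical device for obtaining convergence together with infinite variation; compare Rudin (1955). We place them on thin strips so that they are not averaged away along the limiting line, whatever its direction.

## 4. OPTIMIZATION AND LIMITING BELIEFS

In this section the prior is any density with bounded support. We begin with a first-order condition that does not involve the value function. Put
$$\Gamma_t=\sum_{j\ge1}\delta^jE_t\big[\,|\varepsilon_t|\,|x_{t+j}-x_t|\,\big].$$

LEMMA 4.1. *There is a constant $C$ such that, almost surely under an optimal policy,*
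$$E_tR_x(x_t,\theta)\le C\Gamma_t\ \text{ if }x_t<x_+,\qquad E_tR_x(x_t,\theta)\ge-C\Gamma_t\ \text{ if }x_t>x_- .\tag{4.1}$$
*Moreover, $U_m(\bar x,\bar m)\ne0$ almost surely on $\mathcal T$. Under Condition (I), $\mathcal J=\mathcal T$ up to a null set.*

Thus the agent departs from a stationary point of his current reward only to the extent that he expects his action to move.

THEOREM 4.2. *For any $\delta\in(0,1)$ and any optimal policy, $\Lambda<\infty$ almost surely on $\mathcal T$.*

The proof uses optimality only through (4.1), so the theorem also covers the myopic policy.

## 5. COMPLETE LEARNING

THEOREM 5.1. *Define $w$ by (3.3), with every rational number occurring infinitely often in $(\beta_i)$. Let $p$ be a Lipschitz density with compact support in $\Theta$, let $s>0$, and let the prior be proportional to $p\,(1+sw)$. Then $P(\mathcal T)=0$ for every utility function satisfying (U), every $\delta\in(0,1)$ and every optimal policy. Under Condition (I), learning is complete almost surely.*

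PROOF. The prior has the form required in Theorem 3.2, with $q$ a positive multiple of $p$. Almost surely $p(\theta)>0$, and on $\mathcal J$ we have $\theta=(\bar m-\beta\bar x,\beta)$. By continuity there is a rational $\beta'\ne E_\infty\beta$ with $p(\bar m-\beta'\bar x,\beta')>0$. Applying Theorem 3.2 to each rational gives $\Lambda=\infty$ almost surely on $\mathcal J$. Theorem 4.2 then forces $P(\mathcal T)=0$. The last assertion follows from Lemmas 4.1 and 3.1(a). Q.E.D.

We can now answer the question of the Introduction.

THEOREM 5.2. *The priors with the following property form a dense $G_\delta$ subset of $\mathcal D$: for every $\delta\in(0,1)$ and every optimal policy, almost surely either learning is complete or the action converges to an endpoint of $X$. Under Condition (I) the same is true with the second alternative deleted. Both statements remain true if the priors are also required to be positive almost everywhere on $\Theta$.*

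For a positive density, "almost surely" means with probability one at Lebesgue-almost every true parameter. The conclusion therefore does not come from giving zero weight to the parameters that are hard to learn.

Typical densities are rough, but the theorem has a consequence for smooth ones. Recall that $J_\infty$ is the total precision that the data supply about the slope.

COROLLARY 5.3. *Assume Condition (I), and fix $\delta\in(0,1)$ and $K>1$. The priors under which every optimal policy has $P(J_\infty\le K)<1/K$ form an open dense subset of $\mathcal D$. In particular, they include $C^\infty$ densities arbitrarily close to any given prior.*

## 6. EXAMPLES

*Normal Priors and Their Neighbors.* Let $X=[-1,1]$, $\Theta=\mathbb R^2$ and $u(x,y)=(1-x^2)e^y$. One may think of $y$ as log sales and of $1-x^2$ as the margin left after paying for a product modification $x$. Then
$$R(x,\theta)=(1-x^2)e^{\alpha+\beta x+1/2}.$$
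Both (U) and (I) hold, and $\mathcal D$ contains all nonsingular normal priors.

For every $\theta$ the reward has a unique maximizer, which is interior and has $R_{xx}<0$ and $U_m\neq0$. Utility is smooth in $x$ with exponential growth in $y$. Under these conditions Theorem 6 of Kaji, Kandori and Yamamoto (2026b) states that, from a nonsingular normal prior, every optimal policy leads to incomplete learning almost surely. By Theorem 5.2, every neighborhood of that prior contains an equivalent prior from which every optimal policy leads to complete learning almost surely.

*Quadratic Loss and Monopoly.* The utility function $-(y-y^*)^2-x^2$ of Kiefer and Nyarko satisfies (U), as does the revenue $xy$ of a monopolist with $x_->0$. In both cases Condition (I) holds if $\Theta$ is the set of parameters at which $R(\cdot,\theta)$ has a unique maximizer and that maximizer is interior.

*A Prior That Is Smooth Near the Truth.* Return to the first utility function and let $\Theta$ be the triangle $\{|\alpha|<\beta<1\}$. In (3.3) take $\beta_i=1$ for all $i$, and take each $\psi_i$ smooth with compact support below 1. For $s>0$ let
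$$f(\alpha,\beta)\ \propto\ (\beta^2-\alpha^2)\big(1-\beta+s\,w(\alpha,\beta)\big)\quad\text{on }\Theta .$$
This density is positive and infinitely differentiable throughout $\Theta$. It has the form required in Theorem 3.2, with $q$ proportional to $\beta^2-\alpha^2$ on the closed triangle. On $\mathcal J$ we have $E_\infty\beta<1$ and $|\bar m-\bar x|\le|\alpha|+1-\beta<1$. Theorems 3.2 and 4.2, with Lemmas 3.1 and 4.1, therefore give complete learning almost surely. The agent is kept moving by hypotheses at the edge of the parameter set, whose total prior probability is as small as we please.

## 7. CONCLUSION

In the simple regression model with normal errors, the prior densities that allow an optimizing agent to settle at an interior action without learning the slope form a set of the first category. In regular problems this set contains the normal priors, whose posteriors have no third central moments to unsettle the agent. Whether learning is complete can thus be reversed by a change in the prior that is arbitrarily small in total variation and leaves its null sets intact.

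These are statements about limits. The dates at which our perturbation acts are enormous, and we give no rate of learning. The densities we construct are also unbounded, and we do not know whether bounded ones can have the same effect.

## APPENDIX

*Arbitrary Policies.*

PROOF OF LEMMA 3.1. Let $P^*$ be the law under which $\omega_0$ is uniform and $\beta,y_0,\varepsilon_0,\varepsilon_1,\dots$ are standard normal, all independent, with $\alpha=y_0-\beta x_0-\varepsilon_0$. Then
$$dP/dP^*=f(\theta)/\big(\varphi(\beta)\varphi(y_0)\big).$$
For $t\ge1$ the $P^*$-posterior is (3.1) with $\varphi(\beta)$ in place of $f$ and with normalizing constant
$$Z_t^*=(1+J_t)^{-1/2}\exp\big(B_t^2/(2+2J_t)\big).$$
So under $P^*$, given $\mathcal F_t$, the slope is normal with mean $B_t/(1+J_t)$ and variance $1/(1+J_t)$. The mean converges, being a uniformly integrable martingale. Given $\mathcal F_\infty$, the slope is normal with variance $1/(1+J_\infty)$.

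Off $\mathcal J$ it follows that $\beta=\lim B_t/(1+J_t)$ and $\alpha=\lim(\bar y_t-\beta c_t)$. Since $P\ll P^*$, this proves (a).

On $\mathcal J$ it follows that $B_t$ converges, and that $Z^*_t$ has a finite positive limit. The limit posterior under $P$ is absolutely continuous with respect to that under $P^*$, so it gives $\beta$ no atoms. The martingale $E^*[dP/dP^*\mid\mathcal F_t]=Z_t/(Z_t^*\varphi(y_0))$ has a limit that is finite and $P$-almost surely positive. This proves (b).

For (c), let $P'$ be defined like $P^*$ but with $\beta=\beta'$. Under $P'$ we have $\bar y_t-\beta'c_t=\alpha+\bar\varepsilon_t$, and $\alpha$ has a density given the shocks. By Fubini's theorem the property holds $P'$-almost surely. On $\mathcal F_t$,
$$dP'/dP^*=e^{B_t\beta'-J_t\beta'^2/2}/Z_t^* .$$
The limit of this ratio is the density of the absolutely continuous part of $P'$ on $\mathcal F_\infty$, and it is positive on $\mathcal J$. Hence every $P'$-null event of $\mathcal F_\infty$ meets $\mathcal J$ in a $P^*$-null set. Q.E.D.

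PROOF OF THEOREM 3.2. We work on the stated event. Consider an index $i$ with $\beta_i=\beta'$, and write $N=N_i$, $\gamma=N^{-3/5}$ and $\lambda_j=N^{10j}$. Consider dates $t$ such that
$$\lambda_j^2\le t\le4\lambda_j^2\quad\text{for some }j\in\{N+1,\dots,2N\}.\tag{A.1}$$
These $N$ ranges are disjoint, and on them $N\le\log t\le41N\log N$. Put $\nu=\lambda_j/\sqrt t\in[1/2,1]$. In this proof, constants may depend on the sample path but not on $i$, $j$ or $t$.

*Step 1: Gaussian averages.* Let $\langle\cdot\rangle$ denote the average over a standard normal variable $V$, and put $H_1(V)=V$ and $H_2(V)=V^2-1$. Then
$$\langle H_1\cos(a+\omega V)\rangle=-\omega e^{-\omega^2/2}\sin a,\qquad \langle H_2\cos(a+\omega V)\rangle=-\omega^2e^{-\omega^2/2}\cos a .$$
For any fixed polynomial in place of $H_r$, the average is $O(e^{-\omega^2/4})$. For $r=1,2$ define
$$I_r^l(a)=\big\langle H_r(V)\,T_l(a+V/\sqrt t)^2\big\rangle .$$
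The absolute values of the cosine coefficients of $T_l$ sum to at most $N_l$.

If $l<i$, then $T_l^2$ has Lipschitz constant at most $N^N$, while $\sqrt t\ge N^{10N}$. If $l>i$, then $T_l^2$ is a constant, at most 2, plus cosines of frequency at least $N_l\sqrt t$. Hence, uniformly in $a$ and $l$,
$$I^l_r(a)=O(N^{-1})\ \ (l\ne i),\qquad \big\langle(1+V^4)\,T_l(a+V/\sqrt t)^2\big\rangle=O(N^2)\ \ (\text{all }l).\tag{A.2}$$

For $l=i$ write $T_i(a)=T^-(a)+\gamma\cos(\lambda_ja)+T^+(a)$, where $T^-$ contains the constant and the frequencies below $\lambda_j$. The terms of $T_i^2$ that involve $T^+$ are constants or cosines of frequency at least $\lambda_{j+1}/2\ge N^{10}\sqrt t/4$. Also $T^-(a+V/\sqrt t)=T^-(a)+O(N^{-10}|V|)$ and $\gamma^2\le N^{-1}$. Therefore
$$\begin{aligned}I_1^i(a)&=-2\gamma\nu e^{-\nu^2/2}\,T^-(a)\sin(\lambda_ja)+O(N^{-1}),\\ I_2^i(a)&=-2\gamma\nu^2e^{-\nu^2/2}\,T^-(a)\cos(\lambda_ja)+O(N^{-1}).\end{aligned}\tag{A.3}$$

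*Step 2: Posterior moments.* In (3.1) change variables from $\alpha$ to $V=\sqrt t(\alpha+\beta c_t-\bar y_t)$. For $\chi(\beta)=1$ or $\chi(\beta)=\beta$,
$$E_t[\chi(\beta)H_r(V)]=Z_t^{-1}\int\chi(\beta)\,e^{B_t\beta-J_t\beta^2/2}\,\big\langle H_r(V)f(\bar y_t-\beta c_t+V/\sqrt t,\ \beta)\big\rangle\,d\beta .$$
The range of integration is bounded. So are $B_t$, $J_t$ and $Z_t^{-1}$, by Lemma 3.1(b).

Replace $p$ and $q$ by their values at $V=0$. By (A.2) the error is $O(N^2/\sqrt t)$. The term in $p$ then vanishes, and the terms of $w$ with $l\ne i$ contribute $O(N^{-1})$. In the remaining term we may set $\beta=\beta'$ in every factor except $\psi_i$. Indeed $I^i_r$ is $O(N^2)$, its Lipschitz constant is $O(N^{20N+1})$, and $|\beta-\beta'|\le N^{-30N}$. With $\alpha_t=\bar y_t-\beta'c_t$ and $2^{-i}=N^{-1/100}$, we obtain
$$E_t[\chi(\beta)H_r(V)]=N^{-1/100}\chi(\beta')\,K_t\,I^i_r(\alpha_t)+O(N^{-1}).\tag{A.4}$$
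Here $K_t=q(\alpha_t,\beta')e^{B_t\beta'-J_t\beta'^2/2}/Z_t$, which has a positive limit.

Call a date in (A.1) *good* if $|T^-(\alpha_t)-1|\le1/2$ and $|\cos(\lambda_j\alpha_t)|\ge N^{-1/100}$. Since $\sqrt t\,n_t=V-E_tV$, at a good date (A.3) and (A.4) give
$$\begin{aligned}tk_t&=\operatorname{Cov}_t(\beta,H_2(V))-2\,E_tV\operatorname{Cov}_t(\beta,V)\\&=N^{-1/100}(\beta'-E_t\beta)\,K_t\,I^i_2(\alpha_t)+O(N^{-1}).\end{aligned}$$
For large $i$, the absolute value is at least a positive constant times $N^{-0.62}$. It therefore exceeds $N^{-2/3}\ge(\log t)^{-2/3}$.

*Step 3: Counting good dates.* Give date $t$ the weight $1/t$. The dates in (A.1) have total weight at least $N$. We claim that, for all large $i$, the good dates carry at least half of this total.

By Lemma 3.1(c) and periodicity, it suffices to prove this when $\alpha_t=a+\bar\varepsilon_t$, with $a$ uniform on $[0,2\pi]$ and independent of the shocks. Each $\alpha_t$ is then uniform modulo $2\pi$. By Chebyshev's inequality, a given date fails to be good with probability at most $2N\gamma^2+N^{-1/100}\le3\cdot2^{-i}$. By Markov's inequality, the claim fails for index $i$ with probability at most $6\cdot2^{-i}$. The Borel–Cantelli lemma proves the claim.

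It follows that $\Lambda\ge(N/2)(41N\log N)^{-11/12}$ for arbitrarily large $N$. Q.E.D.

*Optimal Policies.*

PROOF OF LEMMA 4.1. Let $A\in\mathcal F_t$ be an event on which $x_t$ is bounded away from $x_+$. For small $s>0$, change the date $t$ action to $x_t+s1_A$. Leave all other actions unchanged as functions of $\omega_0$ and past outcomes. The new law of $(\omega_0,\theta,y_0,y_1,\dots)$ has density $\exp\{1_A(s\beta\varepsilon_t-s^2\beta^2/2)\}$ with respect to the old.

The right derivative of the payoff at $s=0$ cannot be positive. Using dominated convergence and $E[\varepsilon_t\mid\mathcal F_t,\theta]=0$, we get
$$E\,1_A\Big[R_x(x_t,\theta)+\beta\varepsilon_t\sum_{j\ge1}\delta^j\big(R(x_{t+j},\theta)-R(x_t,\theta)\big)\Big]\le0 .$$
Since $\beta$ and $R_x$ are bounded, the first inequality in (4.1) follows. The second is symmetric.

Let $o_r=\sup_{s,s'\ge r}|x_s-x_{s'}|$. For $t\ge r$ we have $(1-\delta)\Gamma_t\le(E_to_r^2)^{1/2}$, which tends to $o_r$ as $t\to\infty$. Letting $r\to\infty$ shows that $\Gamma_t\to0$ on $\mathcal J$. On the same event,
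$$E_tR_x(x_t,\theta)\to\int R_x(\bar x,\cdot)\,d\mu_\infty=U_x(\bar x,\bar m)+U_m(\bar x,\bar m)E_\infty\beta .$$
If $\bar x=x_-$, this limit is nonpositive by (4.1), which is impossible under (I). The case $\bar x=x_+$ is symmetric.

On $\mathcal T$ the limit is zero. If $U_m(\bar x,\bar m)=0$ as well, then $(\bar x,\bar m)$ is one of the countably many critical points of $U$. This places $\theta$ on one of countably many fixed lines, an event of probability zero. Q.E.D.

*Comment on the Proof of Theorem 4.2.* We find a bounded process $z_t$ that measures the marginal reward at the action whose outcome would be uncorrelated with marginal reward. Up to summable errors it is a martingale, and no choice of action makes its steps smaller than a multiple of $|k_t|$. A bounded martingale has finite local time at zero, and we use a smoothed, discrete form of Tanaka's formula to express this. So $z_t$ cannot often be near zero while taking such steps. But when it is far from zero, (4.1) requires the action, and with it $z_t$, to move. That cannot happen often either.

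PROOF OF THEOREM 4.2. Fix an integer $M\ge3$. Constants $c,C>0$ are now deterministic, and may depend on $M$, $\delta$, $U$, $X$ and the support of the prior. We write $\Delta z_t=z_{t+1}-z_t$, and likewise for other processes. Put
$$\eta_t=y_t-E_ty_t,\qquad d_t=m(x_t,\theta)-E_tm(x_t,\theta)=n_t+v_t(\beta-E_t\beta).$$
The symbol $\mathcal O(r)$ denotes a quantity bounded in absolute value by $Cre^{C|\eta_t|}$. Since $\eta_t=d_t+\varepsilon_t$, its conditional absolute mean is $O(r)$ when $r$ is $\mathcal F_t$-measurable.

*Step 1: Summable errors.* Define the bounded adapted process
$$\rho_t=t^{-2}+v_t^2+E_t|n_t|^3+\operatorname{Cov}_t(\beta,n_t)^2+\operatorname{Cov}_t(\beta^2,n_t)^2 .$$
Because $n_t=E_t\bar\varepsilon_t-\bar\varepsilon_t$, we have $E|n_t|^3=O(t^{-3/2})$. For $\phi=\beta$ or $\beta^2$,
$$\operatorname{Cov}_t(\phi,d_t)=E_t[(E_{t+1}\phi-E_t\phi)\eta_t].$$
This is square summable because $E_t\phi$ is a bounded martingale, and it differs from $\operatorname{Cov}_t(\phi,n_t)$ by $O(|v_t|)$. Hence $\sum\rho_t<\infty$ almost surely on $\mathcal J$. Note also that $E_t|d_t|^3$ and $\Delta c_t$ are $O(\rho_t)$.

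Let $G_t=R_x(c_t,\theta)$ and $\hat m_t=E_tm(c_t,\theta)$. Then
$$G_t=U_x(c_t,\hat m_t)+\beta\,U_m(c_t,\hat m_t)+O(|n_t|).\tag{A.5}$$
Likewise, $\beta G_t$ and $R_{xx}(c_t,\theta)$ are within $O(|n_t|)$ of quadratic polynomials in $\beta$ with bounded $\mathcal F_t$-measurable coefficients. Since $E_tn_t^2\le\rho_t^{2/3}$,
$$\operatorname{Cov}_t(\phi,n_t)=O(\rho_t^{1/2})\quad\text{for }\phi=\beta,\ G_t,\ \beta G_t,\ R_{xx}(c_t,\theta).\tag{A.6}$$

*Step 2: One step of Bayes' rule.* The ratio $d\mu_{t+1}/d\mu_t$ is $e^{d_t\eta_t-d_t^2/2}$ divided by its $\mu_t$-integral. By Jensen's inequality this integral is at least $c$. In particular, the conditional density of $\eta_t$ is at least $c\varphi$. Taylor's theorem gives
$$\frac{d\mu_{t+1}}{d\mu_t}=1+d_t\eta_t+\tfrac12(d_t^2-E_td_t^2)(\eta_t^2-1)+\mathcal O(|d_t|^3+\rho_t).$$
So for a uniformly bounded function $\phi$ of $\theta$ and the date $t$ history,
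$$E_{t+1}\phi-E_t\phi=\operatorname{Cov}_t(\phi,d_t)\,\eta_t+\tfrac12\operatorname{Cov}_t(\phi,d_t^2)(\eta_t^2-1)+\mathcal O(\rho_t).\tag{A.7}$$

Define
$$A_t=E_tG_t,\qquad Q_t=E_tR_{xx}(c_t,\theta),\qquad S_t=\operatorname{Cov}_t(G_t,n_t),\qquad D_t=\operatorname{Cov}_t(G_t,\beta),$$
$$\zeta_t=\operatorname{Cov}_t(G_t,d_t)=S_t+D_tv_t,\qquad\kappa_t=\operatorname{Cov}_t(G_t,n_t^2),\qquad\sigma_t=|\zeta_t|+|\kappa_t| .$$
By (A.6), $v_tE_t[(G_t-A_t)(\beta-E_t\beta)n_t]=O(\rho_t)$. Hence $\operatorname{Cov}_t(G_t,d_t^2)$ and $\operatorname{Cov}_t((G_t-A_t)n_t,d_t)$ both equal $\kappa_t+O(\rho_t)$. By Hölder's inequality, $\operatorname{Cov}_t((G_t-A_t)n_t,d_t^2)=O(\rho_t)$.

Now apply (A.7). The conditional means of the four functions in (A.6) move by $\mathcal O(\rho_t^{1/2})$. That of $n_t$ moves by $\mathcal O(\rho_t^{2/3})$, and that of $(G_t-A_t)n_t$ by $\kappa_t\eta_t+\mathcal O(\rho_t)$. Replacing $c_t$ by $c_{t+1}$ costs a further $O(\rho_t)$. Thus
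$$\Delta A_t=\zeta_t\eta_t+\tfrac12\kappa_t(\eta_t^2-1)+\mathcal O(\rho_t),\qquad\Delta S_t=\kappa_t\eta_t+\mathcal O(\rho_t),$$
while $\Delta Q_t$, $\Delta D_t$ and $S_{t+1}$ are $\mathcal O(\rho_t^{1/2})$.

Let $\iota_t=D_t/\max(D_t^2,M^{-2})$, a bounded Lipschitz function of $D_t$. Put
$$z_t=A_t-\iota_tQ_tS_t,\qquad \xi_t=c_t-\iota_tS_t,\qquad W_t=(\zeta_t-\iota_tQ_t\kappa_t)\eta_t+\tfrac12\kappa_t(\eta_t^2-1).$$
The process $z_t$ is bounded. Since $E_t\eta_t=0$ and $E_t\eta_t^2-1=E_td_t^2$, we have
$$\Delta z_t=W_t+\mathcal O(\rho_t),\qquad E_t\Delta z_t=O(\rho_t),\qquad\Delta\xi_t=-\iota_t\kappa_t\eta_t+\mathcal O(\rho_t).\tag{A.8}$$
The two coefficients in $W_t$ have absolute values summing to at least $c\sigma_t$. The polynomials $a\eta+a'(\eta^2-1)$ with $|a|+|a'|=1$ form a compact set that excludes zero. The lower bound on the density of $\eta_t$ therefore yields
$$P_t(|W_t|\ge c\sigma_t)\ge c.\tag{A.9}$$
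Finally, if $|D_t|\ge1/M$, then $v_t=\iota_t(\zeta_t-S_t)$, and so
$$x_t=\xi_t+\iota_t\zeta_t,\qquad E_tR_x(x_t,\theta)=z_t+\iota_tQ_t\zeta_t+O(\rho_t).\tag{A.10}$$

*Step 3: A convex function of $z_t$.* Let $\tau$ be the first $t\ge M$ at which $|D_t|<1/M$, or $x_t$ is an endpoint of $X$, or $\sum_{s=M}^t\rho_s>1$. On $\mathcal T$, the covariance $D_t$ tends to $U_m(\bar x,\bar m)\operatorname{Var}_\infty\beta$, which is nonzero by Lemmas 3.1(b) and 4.1. So almost surely on $\mathcal T$ we have $\tau=\infty$ for all large $M$. Put
$$r_t=\rho_t1\{t<\tau\}+1\{\tau=t+1\},$$
so that $\sum_{t\ge M}r_t\le2$.

Let $b_t=t^{-1}(\log t)^{-5/12}$. Define the even convex function $\Psi_t$ by
$$\Psi_t(0)=\Psi_t'(0)=0,\qquad\Psi_t''(z)=\tfrac12b_t^{1/2}(|z|+b_t)^{-3/2}.$$
For $z\ge0$ its derivative is $1-(b_t/(z+b_t))^{1/2}$. Hence $|\Psi_t'|\le1$ and $0\le\Psi_t\le\Psi_{t+1}$. Put
$$g_t=1\{t<\tau\}\big[\Psi_t(z_{t+1})-\Psi_t(z_t)-\Psi_t'(z_t)\Delta z_t\big]\ge0 .$$
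Telescoping, with (A.8) and the boundedness of $z_t$, shows that $E\sum_{t\ge M}g_t<\infty$. Define
$$Y_{t,j}=E_t\sum_{s=t}^{t+j}(g_s+r_s),\qquad Y_t=\sum_{j\ge0}(j+1)^4\delta^j\,Y_{t,j}.$$
Taking expectations, we conclude that
$$\sum_{t\ge M}Y_t<\infty\quad\text{almost surely}.\tag{A.11}$$

*Step 4: Bounds on future movements.* Fix $t\ge M$ and work on $\{t<\tau\}$. Let $\ell=|z_t|+b_t$ and $h(a)=\min(a^2/\ell,|a|)$. For $K\ge1$ we have $h(Ka)\le K^2h(a)$. Consequently $h(a_1+\dots+a_K)\le K^2\sum_ih(a_i)$ for integer $K$.

Define $\Phi$ by $\Phi(z_t)=\Phi'(z_t)=0$ and $\Phi''(z)=\ell^{-1}1\{|z-z_t|\le\ell\}$. Then $|\Phi'|\le1$ and $\Phi(z)\ge h(z-z_t)/2$. For $t\le s\le t+j$ we have $b_t/b_s\le(j+1)^2$, and $|z|+b_s\le2\ell$ wherever $\Phi''(z)\ne0$. Hence
$$\Phi''\le C(j+1)(\ell/b_t)^{1/2}\,\Psi_s'' .$$
Comparing Taylor remainders and using (A.8), we obtain
$$E_t\Phi(z_{s\wedge\tau})\le C(j+1)(\ell/b_t)^{1/2}\,Y_{t,j}\qquad(t\le s\le t+j+1).$$
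By (A.9) and (A.8),
$$h(\sigma_s)\le CE_sh(W_s)\le CE_s[\Phi(z_{s+1})+\Phi(z_s)+\rho_s].$$
Therefore
$$E_t\big[h(\sigma_s)1\{s<\tau\}\big]\le C(j+1)(\ell/b_t)^{1/2}\,Y_{t,j}\qquad(t\le s\le t+j).\tag{A.12}$$

If $t+j<\tau$, then (A.10) gives
$$x_{t+j}-x_t=\iota_{t+j}\zeta_{t+j}-\iota_t\zeta_t+\sum_{s=t}^{t+j-1}\Delta\xi_s .$$
By (A.8), $E_sh(\Delta\xi_s)\le C(h(\sigma_s)+\rho_s)$. If instead $\tau\le t+j$, then $\sum_{s=t}^{t+j}r_s\ge1$, while $h(x_{t+j}-x_t)\le C$. Combining these facts with (A.12),
$$E_th(x_{t+j}-x_t)\le C(j+1)^4(\ell/b_t)^{1/2}\,Y_{t,j}.\tag{A.13}$$

*Step 5: Two cases.* Let $a_t=t^{-1}(\log t)^{-2/3}$ and $L=(\log t)^{1/2}$. Then $a_t\le b_t$, and
$$a_t^2/b_t=b_t/L=t^{-1}(\log t)^{-11/12}.$$
We claim that, for all $t$ beyond some deterministic date,
$$t<\tau\ \text{ and }\ |\kappa_t|\ge a_t/M\quad\Longrightarrow\quad t^{-1}(\log t)^{-11/12}\le CY_t.\tag{A.14}$$

Suppose first that $|z_t|\le b_t$. Then $\ell\le2b_t$, and (A.12) with $j=0$ gives $ca_t^2/b_t\le h(\sigma_t)\le CY_t$.

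Suppose next that $|z_t|>b_t$. By (A.10) and (4.1),
$$\ell\le2|z_t|\le C(\sigma_t+\rho_t+\Gamma_t).$$
For $0\le a\le x_+-x_-$, separate consideration of $a\le\ell$ and $a>\ell$ shows that
$$|\varepsilon_t|\,a\le\ell\varepsilon_t^2/L+2Lh(a)+C|\varepsilon_t|1\{|\varepsilon_t|>2L\}.$$
The last term has conditional mean $O(t^{-2})$, which is $O(\rho_t)$. In the same way, $\sigma_t\le\ell/L+Lh(\sigma_t)$. Taking $a=|x_{t+j}-x_t|$ and using (A.12) and (A.13), we find
$$\ell\le C\ell/L+CL(\ell/b_t)^{1/2}\,Y_t .$$
For large $t$ the first term on the right is at most $\ell/2$. Then $b_t/L\le(\ell b_t)^{1/2}/L\le CY_t$. This proves (A.14).

To finish, note from (A.5) that $\kappa_t=U_m(c_t,\hat m_t)k_t+O(\rho_t)$. On $\mathcal T$ the coefficient tends to $U_m(\bar x,\bar m)\ne0$. Choose $M$ so large that $\tau=\infty$ and $|U_m(\bar x,\bar m)|>2/M$. For large $t$, the inequality $|k_t|\ge a_t$ then implies that either $|\kappa_t|\ge a_t/M$ or $a_t\le C\rho_t$. In both cases the $t$th term of (3.2) is at most $C(Y_t+\rho_t)$, which is summable by (A.11) and Step 1. Q.E.D.

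*The Category Argument.*

PROOF OF THEOREM 5.2. Associate with each policy the law $\pi$ of $(x_t,y_t)_{t\ge0}$ that results when the outcomes are independent standard normal variables. The laws so obtained are exactly those under which each $y_t$ is standard normal and independent of $(x_0,y_0,\dots,y_{t-1},x_t)$. To recover a policy from such a law, use $\omega_0$ to draw each $x_t$ from its conditional distribution given the past. These laws form a tight and weakly closed set $\Pi$, which is therefore compact and metrizable.

For continuous $F$, the expectation of $F(x_0,\dots,x_t)$ at the parameter $\theta$ is
$$\int F\,\exp\Big(\sum_{s<t}\big[m(x_s,\theta)y_s-\tfrac12m(x_s,\theta)^2\big]\Big)\,d\pi .$$
This is continuous in $\pi$. Indeed the integrand is continuous and is dominated by $C\exp(C\sum_{s<t}|y_s|)$, whose law does not depend on $\pi$. By dominated convergence and the definition of $\|\cdot\|$, the mean $EF$ is jointly continuous in $(f,\pi)$, and the discounted payoff is jointly continuous in $(f,\pi,\delta)$. Thus optimal policies exist, and the triples $(f,\pi,\delta)$ with $\pi$ optimal form a closed subset of $\mathcal D\times\Pi\times(0,1)$.

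By Lemma 3.1, the first property in the theorem says that $P(\mathcal T)=0$ for all $\delta$ and all optimal policies. Let
$$F_t=\operatorname{dist}(x_t,\{x_-,x_+\})/(1+J_t).$$
This converges boundedly, and its limit is positive exactly on $\mathcal T$. For $l\ge2$, let $\mathcal C_l$ be the set of $f$ for which some $\delta\in[1/l,1-1/l]$ and some optimal policy give $EF_t\ge1/l$ for all $t\ge l$. By compactness and the continuity just shown, $\mathcal C_l$ is closed. The priors with the stated property form the complement of $\bigcup_l\mathcal C_l$, which is a $G_\delta$.

Lipschitz densities $p$ with compact support in $\Theta$ are dense in $\mathcal D$, and the normalization of $p(1+sw)$ tends to $p$ as $s\to0$. So this $G_\delta$ is dense, by Theorem 5.1. Under Condition (I), repeat the argument with $F_t=1/(1+J_t)$.

Finally, fix $f_0\in\mathcal D$ that is positive on $\Theta$. The function
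$$f\mapsto\int_{\{f=0\}}f_0\,d\theta=\inf_l\int e^{-lf}f_0\,d\theta$$
is upper semicontinuous, so the almost everywhere positive densities form a $G_\delta$. Mixing with $f_0$ shows that they are dense. Baire's theorem gives the last assertion. Q.E.D.

PROOF OF COROLLARY 5.3. The law of $(x_0,\dots,x_t)$ is weakly continuous in $(f,\pi)$. Hence $P(J_\infty\le K)=\inf_tP(J_t\le K)$ is upper semicontinuous. By compactness, the priors for which some optimal policy has $P(J_\infty\le K)\ge1/K$ form a closed set. Its complement is dense by Theorem 5.2 and Lemma 3.1(b). Q.E.D.

## REFERENCES

AGHION, P., P. BOLTON, C. HARRIS AND B. JULLIEN, "Optimal Learning by Experimentation," *Review of Economic Studies* 58 (1991), 621–654.

EASLEY, D. AND N. M. KIEFER, "Controlling a Stochastic Process with Unknown Parameters," *Econometrica* 56 (1988), 1045–1064.

FELDMAN, M., "On the Generic Nonconvergence of Bayesian Actions and Beliefs," *Economic Theory* 1 (1991), 301–321.

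FREEDMAN, D. A., "On the Asymptotic Behavior of Bayes Estimates in the Discrete Case II," *Annals of Mathematical Statistics* 36 (1965), 454–456.

HARRISON, J. M., N. B. KESKIN AND A. ZEEVI, "Bayesian Dynamic Pricing Policies: Learning and Earning under a Binary Prior Distribution," *Management Science* 58 (2012), 570–586.

KAJI, T., M. KANDORI AND Y. YAMAMOTO, "Persistent Misperception with Correctly Specified Models, Part I: General Smooth Policy," arXiv:2611.39026, 2026a.

———, ——— AND ———, "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning," arXiv:2611.39027, 2026b.

KIEFER, N. M. AND Y. NYARKO, "Optimal Control of an Unknown Linear Process with Learning," *International Economic Review* 30 (1989), 571–586.

LAI, T. L. AND H. ROBBINS, "Iterated Least Squares in Multiperiod Control," *Advances in Applied Mathematics* 3 (1982), 50–73.

MCLENNAN, A., "Price Dispersion and Incomplete Learning in the Long Run," *Journal of Economic Dynamics and Control* 7 (1984), 331–347.

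ROOTZÉN, H. AND J. STERNBY, "Consistency in Least-Squares Estimation: A Bayesian Approach," *Automatica* 20 (1984), 471–475.

ROTHSCHILD, M., "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory* 9 (1974), 185–202.

RUDIN, W., "The Radial Variation of Analytic Functions," *Duke Mathematical Journal* 22 (1955), 235–242.

STERNBY, J., "On Consistency for the Method of Least Squares Using Martingale Theory," *IEEE Transactions on Automatic Control* 22 (1977), 346–352.
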